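# The Maximal Bias of the Multivariate Least Trimmed Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The breakdown point of the multivariate least trimmed squares (MLTS) estimator tells us when its bias is finite. In this paper we compute the bias itself. For every dataset, and every number $m$ of replaced observations below the breakdown bound of Agulló, Croux and Van Aelst, we give an exact variational formula for the maximal bias of the slope matrix in operator norm. With $q$ responses, subset size $h$ and at least one non-constant carrier, the standardized maximal bias is never below $\{(1-m/h)^{-q}-1\}^{1/2}$. The formula extends to distributions that are not too concentrated on hyperplanes, and takes a closed form for normal carriers and errors. In the normal location model the estimator is the minimum covariance determinant (MCD) estimator. There we assume that the contamination fraction $\varepsilon$ stays away from the breakdown point and that $q\varepsilon$ exceeds a constant. We prove that the least favourable contaminations are then exactly the point masses on one sphere, and that four scalar equations determine the maximal bias.

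*Keywords:* Multivariate Regression, Maximal Bias, Breakdown Point, Least Favourable Contamination, Minimum Covariance Determinant Estimator.

## 1 Introduction

In multivariate regression, responses $y_i\in\mathbb R^q$ are related to carriers $x_i\in\mathbb R^p$ by

$$y_i=B^tx_i+e_i,\qquad i=1,\dots,n,$$

where $B$ is an unknown $p\times q$ matrix. Agulló, Croux and Van Aelst (2002), henceforth ACV, estimate $B$ by least squares on the $h$ observations whose residual covariance matrix has the smallest determinant. This MLTS estimator contains the least trimmed squares and MCD estimators of Rousseeuw (1984). Theorem 1 of ACV says that for $q>1$ it stays bounded under replacement of $m$ observations if and only if

$$m<\min(n-h+1,\;h-k),\tag{1.1}$$

where $k<h$ is the largest number of observations on a hyperplane through the origin of $\mathbb R^{p+q}$. We sharpen this theorem by finding how far the estimator can move, for every $m$ in (1.1).

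Later work on multivariate regression gives breakdown results for S- and MM-estimators (Van Aelst and Willems 2005, Kudraszow and Maronna 2011, Lopuhaä 2025) and general breakdown bounds (Müller 2013). For a single response, maximal bias curves of residual-based functionals were derived by Martin, Yohai and Zamar (1989), Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007). From these papers we take the device of placing distant leverage points exactly on a false fit. With several responses the shape of the residual scatter is optimized too, and this makes the bias exponentially large in $q$.

The location model has no leverage points and needs another argument. Croux and Haesbroeck (2002) treat univariate estimators based on subranges. Adrover and Yohai (2002) report that the bias of the MCD increases with the dimension, and Li and Jin (2026) study the MCD under a small point mass. We know of no earlier proof that a point mass is exactly least favourable for the multivariate MCD. Adrover and Ruiz (2025) review maximal bias results, in particular for depth estimators.

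Section 2 sets up the estimator for finite measures and proves the basic comparison. Section 3 gives the finite-sample maximal bias and Section 4 its functional version. Section 5 evaluates it at the normal model. Section 6 treats the location model, Section 7 deals with reweighting, and Section 8 concludes. Proofs are collected in the Appendix.

## 2 Definition and properties

We write $|\cdot|$ for the Euclidean norm of a vector and for the mass of a measure. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the order on symmetric matrices is $\preceq$, and $\Delta_z$ is the unit mass at $z$. For $z=(x,y)$ put $r(B)=y-B^tx$.

**Definition 1.** *For a finite measure $K$ on $\mathbb R^{p+q}$ and $0<a\le|K|$, let*

$$S(B,\nu)=\int r(B)r(B)^t\,d\nu,\qquad D_a(B;K)=\inf_{\nu\le K,\ |\nu|=a}\det S(B,\nu),\qquad D_a(K)=\inf_BD_a(B;K),$$

*where only measures $\nu\ge0$ with finite $S(B,\nu)$ are admitted. A pair $(B,\nu)$ attaining $D_\gamma(K)$ is an MLTS solution at $K$ with coverage $\gamma$.*

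We also call $B$ itself a solution. Partial trimming of this kind was used for the MCD by Cator and Lopuhaä (2012). The next two lemmas adapt standard facts to our setting.

**Lemma 1.** *Suppose that some ball has $K$-mass at least $a$. For positive definite $\Gamma$ put $d^2=r(B)^t\Gamma^{-1}r(B)$. Then*

$$L_a(B,\Gamma;K):=\min_{\nu\le K,\ |\nu|=a}\int d^2\,d\nu=\sup_{t\ge0}\Big\{at-\int(t-d^2)_+\,dK\Big\}.\tag{2.1}$$

*There is a $\tau$ such that the minimizers are those $\nu$ which agree with $K$ on $\{d^2<\tau\}$ and vanish on $\{d^2>\tau\}$. Moreover, $qD_a(B;K)^{1/q}=\inf_{\det\Gamma=1}L_a(B,\Gamma;K)$.*

For a counting measure and an integer $a$, the minimum in (2.1) is attained by a subset. With $\gamma=h$, Definition 1 is therefore formulation (2.6) of ACV.

We contaminate a measure $P$ by adding a measure $Q$ of mass $\varepsilon$, under the following condition.

**(C)** We have $0<\varepsilon<\gamma$, some ball has $P$-mass at least $\gamma$, and every hyperplane through the origin has $P$-mass less than $\gamma-\varepsilon$.

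**Lemma 2.** *Under (C) there is a $c>0$ such that*

$$S(B,\nu)\succeq c\,(I+B^tB)\quad\text{for all $B$ and all $\nu\le P$ with $|\nu|\ge\gamma-\varepsilon$}.\tag{2.2}$$

*The infima $D_{\gamma-\varepsilon}(B;P)$ and $D_\gamma(P+Q)$ are attained. If $(B,\nu)$ is a solution at $P+Q$, then $\nu$ is a minimizer in (2.1) for $K=P+Q$, $a=\gamma$ and $\Gamma=S(B,\nu)$.*

In a model with intercept we require the last coordinate of $x$ to equal one, also for the contamination. We then let $x_*$ be the last unit vector, $\mathcal V=x_*^\perp$, and $B^0$ the slope matrix formed by the first $p-1$ rows of $B$. Without intercept we let $x_*=0$, $\mathcal V=\mathbb R^p$ and $B^0=B$. The case $\mathcal V=\{0\}$ is the location model.

**Proposition 1.** *Under (C) the set*

$$\mathcal R(P)=\{B:\ D_{\gamma-\varepsilon}(B;P)\le D_\gamma(P)\}\tag{2.3}$$

*is bounded and has the following properties.*

*(a) It contains every solution at every $P+Q$ with $|Q|=\varepsilon$.*

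*(b) Let $B\in\mathcal R(P)$, $v\in\mathcal V$ and $x_\lambda=x_*+\lambda v$. There are solutions $B_\lambda$ at $P+\varepsilon\Delta_{(x_\lambda,B^tx_\lambda)}$ with $(B_\lambda-B)^tv\to0$ as $\lambda\to\infty$. If the inequality in (2.3) is strict at $B$, this holds for every choice of solutions.*

*(c) If the inequality is strict at $B$, there are contaminations $Q_\lambda$ such that the slope matrices of all solutions at $P+Q_\lambda$ tend to $B^0$.*

## 3 Finite-sample maximal bias

Let $Z_n$ be a dataset, and let $Z_n'$ range over the datasets obtained by replacing $m\ge1$ of its points. Throughout the paper, suprema over contaminations also run over all solutions.

For $G\subset\{1,\dots,n\}$ let $P_G$ be the counting measure of the observations in $G$. Thus $D_j(B;P_G)$ is the smallest value of $\det\sum_{i\in H}r_i(B)r_i(B)^t$ over subsets $H\subset G$ of size $j$. By an operator norm $\|U\|_*$ we mean the norm of the map $v\mapsto U^tv$ for any choice of norms on its domain and range.

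**Theorem 1.** *Let $\mathcal V\ne\{0\}$ and let $m$ satisfy (1.1). For every operator norm and every reference matrix $B_*$,*

$$\sup_{Z_n'}\|\hat B^0_{MLTS}(Z_n')-B_*^0\|_*=\max_{\#G=n-m}\ \sup\big\{\|B^0-B_*^0\|_*:\ D_{h-m}(B;P_G)\le D_h(P_G)\big\}<\infty.\tag{3.1}$$

*The supremum on the left is unchanged if the $m$ new points are required to coincide.*

The right side involves only the original observations. Its finiteness is the lower bound on the breakdown point proved by ACV. Its size can be bounded below for all datasets at once.

**Corollary 1.** *Under the conditions of Theorem 1, let $\hat B$ be an MLTS estimate at $Z_n$ with optimal subset $\hat H$. Put $M=\sum_{i\in\hat H}x_ix_i^t$ and $S=\sum_{i\in\hat H}r_i(\hat B)r_i(\hat B)^t$. Then*

$$\sup_{Z_n'}\big\|M^{1/2}\{\hat B_{MLTS}(Z_n')-\hat B\}S^{-1/2}\big\|^2\ \ge\ (1-m/h)^{-q}-1.$$

This norm compares the change in the fitted values on $\hat H$ with the residuals on $\hat H$, for the worst linear combination of the responses. For $q=30$ and $m/h=1/5$ its supremum exceeds 28.

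## 4 The Functional

Let $K$ be a distribution, and let $0<\gamma<1$ and $0<\varepsilon<\min(\gamma,1-\gamma)$. The contamination neighbourhood of $K$ consists of all $(1-\varepsilon)K+Q$ with $|Q|=\varepsilon$. Put

$$\beta_-=\frac{\gamma-\varepsilon}{1-\varepsilon},\qquad\beta_+=\frac{\gamma}{1-\varepsilon}.$$

**Theorem 2.** *Let $\mathcal V\ne\{0\}$, and suppose that every hyperplane through the origin has $K$-probability less than $\beta_-$. For every operator norm and every $B_*$,*

$$\sup_Q\|B^0_{MLTS}((1-\varepsilon)K+Q)-B_*^0\|_*=\sup\big\{\|B^0-B_*^0\|_*:\ D_{\beta_-}(B;K)\le D_{\beta_+}(K)\big\}<\infty.$$

No symmetry, independence or moment condition is needed.

## 5 The normal model

Let the errors and the non-constant carriers be independent and normal, with centred errors, and with centred carriers if there is no intercept. By equivariance we take both to be standard normal and the true coefficient matrix to be zero. With $\chi^2_{q,\beta}$ the $\beta$-quantile of $\chi^2_q$, define

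$$\psi(\beta)=\frac1q\int_0^\beta\chi^2_{q,s}\,ds=F_{\chi^2_{q+2}}(\chi^2_{q,\beta}),\qquad R=\left(\frac{\psi(\beta_+)}{\psi(\beta_-)}\right)^q.$$

To include the intercept we need to know that shifting the residuals costs at least as much as inflating their covariance.

**Lemma 3.** *If $r(B)$ has a nonsingular distribution $N(\mu,\Omega)$ under $K$, then for $0<\beta<1$*

$$D_\beta(B;K)\ge\psi(\beta)^q\det(\Omega+\mu\mu^t),$$

*with equality when $\mu=0$.*

**Theorem 3.** *Consider the normal model with $\mathcal V\neq\{0\}$, with or without intercept, and let $0<\varepsilon<\min(\gamma,1-\gamma)$.*

*(a) Every solution in the contamination neighbourhood satisfies $\det(I+B^tB)\le R$.*

*(b) The closure of the set of their slope matrices is $\{U:\det(I+U^tU)\le R\}$.*

*(c) The maximal bias of the whole coefficient matrix, in the spectral and in the Frobenius norm, is*

$$b_{MLTS}(\varepsilon)=\sqrt{R-1}.\tag{5.1}$$

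The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(1)=1$. Since $\chi^2_q$ has mean $q$ and variance $2q$, the Chebyshev and Cauchy–Schwarz inequalities give

$$\psi'(\beta)=1+O(q^{-1/2}),\qquad\psi(\beta)=\beta+O(q^{-1/2})\tag{5.2}$$

uniformly on compact subsets of $(0,1)$. Convexity and integration of $\psi'/\psi$ yield

$$R\ge\Big(\frac\gamma{\gamma-\varepsilon}\Big)^q,\qquad\log R=q\log\Big(\frac\gamma{\gamma-\varepsilon}\Big)\{1+O(q^{-1/2})\},\tag{5.3}$$

uniformly for $\varepsilon\le\varepsilon_0<\min(\gamma,1-\gamma)$. In particular, if $q\to\infty$ and $q\varepsilon\to c$, then $b_{MLTS}^2\to e^{c/\gamma}-1$. A bias that stays bounded as $q$ grows thus requires $\varepsilon=O(1/q)$, although the breakdown point does not depend on $q$. Table 1 gives some values.

Table 1: Maximal bias (5.1) for $\varepsilon=0.1$, to two significant digits.

| $\gamma$ | $q=1$ | $q=2$ | $q=10$ | $q=30$ |
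|---|---|---|---|---|
| 0.75 | 0.83 | 1.1 | 3.0 | 17 |
| 0.50 | 1.0 | 1.3 | 4.8 | 61 |

## 6 The location model

Now let $x\equiv1$, and let $y$ have the standard normal distribution $\Phi$ on $\mathbb R^q$. A solution is an MCD location $T$, and $b_{MCD}(\varepsilon)$ denotes the supremum of $|T|$ over the contamination neighbourhood.

Spreading out the contamination raises the determinant, but it also changes which clean observations are retained, and this could increase $|T|$. The next lemma shows that the second effect is weak in high dimension.

Fix $L\ge1$ and $0<\beta_*<1/2$. Let $\Theta$ be the convex set of pairs $\theta=(\Lambda,\ell)$ with $0\preceq\Lambda\preceq LI$, $\operatorname{tr}\Lambda\ge q$ and $|\ell|\le L$, and put $|\theta|=\|\Lambda\|_F+|\ell|$. For $\beta_*\le\beta\le1-\beta_*$, let $\mu(\theta,\beta)$ and $V(\theta,\beta)$ be the mean and covariance of $\Phi$ conditioned on the set $\{y^t\Lambda y-2\ell^ty\le\tau\}$ of probability $\beta$.

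**Lemma 4.** *There is a $C=C(L,\beta_*)$ such that for $q\ge C$,*

$$|\mu|\le Cq^{-1/2}|\ell|,\qquad\|V-I\|\le Cq^{-1/2},\tag{6.1}$$

*and the values at $(\theta,\beta)$ and $(\theta',\beta')$ satisfy*

$$|\mu-\mu'|+\|V-V'\|_F\le Cq^{-1/2}|\theta-\theta'|+C|\beta-\beta'|.\tag{6.2}$$

Put $w=\varepsilon/\gamma$. For positive $b,A_1,A_2,\tau$ consider the ellipsoid

$$E=\{y:\ (y_1-b)^2/A_1+(y_2^2+\dots+y_q^2)/A_2\le\tau\}.$$

Under $\Phi$ conditioned on $E$, let $\mu_1$ be the mean of $y_1$, and let $V_1,V_2$ be the variances of $y_1,y_2$. The relevant equations are

$$\begin{aligned}\Phi(E)&=\beta_-,& A_1&=(1-w)\{V_1+(b-\mu_1)^2/w\},\\ A_1A_2^{q-1}&=\{\psi(\beta_+)/\beta_+\}^q,&A_2&=(1-w)V_2.\end{aligned}\tag{6.3}$$

**Theorem 4.** *Fix $0<\gamma<1$ and $0<\varepsilon_0<\min(\gamma,1-\gamma)$. There is a constant $C_0=C_0(\gamma,\varepsilon_0)$ such that the following holds in the normal location model whenever $C_0/q\le\varepsilon\le\varepsilon_0$.*

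*(a) The maximal bias $b_{MCD}(\varepsilon)$ is the largest $b$ for which (6.3) has a solution.*

*(b) A contamination admits an MCD solution with $|T|=b_{MCD}(\varepsilon)$ if and only if it is a point mass at distance $\mu_1+(b-\mu_1)/w$ from the origin, where $b$ and $\mu_1$ come from the solution in (a).*

*(c) Uniformly in this range, $b_{MCD}(\varepsilon)=\sqrt{w(R-1)}\,\{1+O(q^{-1/2})\}$.*

Parts (a) and (b) are exact for each admissible pair $(q,\varepsilon)$. In this range, a bias calculation restricted to point masses therefore gives the true maximal bias.

**Remark.** By (5.3) and (c), if $\varepsilon=\gamma(\log q-\log\log q+c)/q$, then $b_{MCD}(\varepsilon)\to e^{c/2}$ as $q\to\infty$.

## 7 Reweighting

ACV recommend a final least squares fit to the observations whose robust residual distance is below a fixed positive cutoff. This step cannot lower the maximal bias.

**Corollary 2.** *Under the conditions of Theorem 1, in a model without intercept, the supremum of $\|\hat B_{RMLTS}(Z_n')-B_*\|_*$ for the reweighted estimator is at least the right side of (3.1).*

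## 8 Conclusions

Throughout the range (1.1), the maximal bias of the MLTS slope matrix is determined by comparing two trimmed determinants of the clean data. At the normal model with a non-constant carrier, the maximal bias of the whole coefficient matrix is $\sqrt{R-1}$. With many responses it is large long before breakdown occurs.

In the normal location model we have identified the least favourable contaminations for $C_0/q\le\varepsilon\le\varepsilon_0$. We have not computed $C_0$, and we do not settle the location problem for smaller $q\varepsilon$ or for other error distributions. All results concern the exact minimizer, from which the output of an approximate algorithm may differ.

## 9 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Any $\nu\le P+Q$ equals $\phi\cdot(P+Q)$ with $0\le\phi\le1$, and we write $\nu_0=\phi P$ and $\nu_1=\phi Q$.

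**Proof of Lemma 1.** For every admissible $\nu$ and every $t\ge0$,

$$\int d^2\,d\nu=at+\int(d^2-t)\,d\nu\ge at-\int(t-d^2)_+\,dK.$$

Equality holds exactly when $\nu$ agrees with $K$ on $\{d^2<t\}$ and vanishes on $\{d^2>t\}$. Such a $\nu$ exists for $t=\tau:=\inf\{t:K(d^2\le t)\ge a\}<\infty$. The last assertion follows from $\inf_{\det\Gamma=1}\operatorname{tr}(\Gamma^{-1}S)=q(\det S)^{1/q}$ for $S\succeq0$. □

**Proof of Lemma 2.** There is an $\eta>0$ with $P(|u^tz|\le\eta)\le\gamma-\varepsilon-\eta$ for all unit vectors $u$. Otherwise there are unit vectors $u_j\to u$ with $P(|u_j^tz|\le1/j)>\gamma-\varepsilon-1/j$, and the reverse Fatou lemma gives $P(u^tz=0)\ge\gamma-\varepsilon$, contrary to (C). Hence $\int(u^tz)^2d\nu\ge\eta^3|u|^2$ for every $u$ and every $\nu$ in (2.2). Taking $u=(-Bb,b)$ with $b\in\mathbb R^q$ proves (2.2).

By (2.1), $L_\gamma(B,\Gamma;P+Q)$ is finite and lower semicontinuous in $(B,\Gamma)$. By (2.2), applied to $\nu_0$, it is at least $c\operatorname{tr}\{\Gamma^{-1}(I+B^tB)\}$. Its sublevel sets in $\{\det\Gamma=1\}$ are therefore compact, and Lemma 1 shows that $D_\gamma(P+Q)$ is attained. The same argument applies to $D_{\gamma-\varepsilon}(B;P)$.

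Finally, let $(B,\nu)$ be a solution and $S=S(B,\nu)$. If an admissible $\nu'$ had $\operatorname{tr}\{S^{-1}S(B,\nu')\}<q$, the arithmetic–geometric mean inequality would give $\det S(B,\nu')<\det S$. □

**Proof of Proposition 1.** Boundedness follows from (2.2) and $D_\gamma(P)<\infty$. Let $(B',\nu)$ be a solution at $P+Q$ and put $S=S(B',\nu)$. Scaling $\nu_0$ down to mass $\gamma-\varepsilon$ gives

$$D_{\gamma-\varepsilon}(B';P)\le\det S=D_\gamma(P+Q)\le D_\gamma(P),$$

which is (a). With (2.2) it also gives $\|B'\|\le C$ and $cI\preceq S\preceq CI$, uniformly in $Q$.

Suppose that $\nu_1\neq0$. Then $|\nu_0|<\gamma$, so part of the $P$-mass of the ball in (C) is discarded. By Lemmas 1 and 2, the threshold $\tau$ is at most the supremum of $r(B')^tS^{-1}r(B')$ on that ball. Therefore, uniformly in $Q$,

$$|r(B')|\le C\qquad\nu_1\text{-almost everywhere}.\tag{9.1}$$

Furthermore, if $B\in\mathcal R(P)$ fits all points of $Q$ exactly, then

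$$D_\gamma(P+Q)\le D_\gamma(B;P+Q)\le D_{\gamma-\varepsilon}(B;P)\le D_\gamma(P).\tag{9.2}$$

In (b), any solution with $\nu_1\ne0$ has $|(B'-B)^tv|\le C/\lambda$ by (9.1). If some solution has $\nu_1=0$, then equality holds throughout (9.2) and $B$ itself is a solution. This second case cannot occur when (2.3) is strict.

For (c), let $\xi$ be standard normal on $\mathcal V$, put $x=x_*+\lambda\xi$, and let $Q_\lambda$ be $\varepsilon$ times the law of $(x,B^tx)$. Suppose that solutions $(B_\lambda,\nu)$ satisfy $\|B_\lambda^0-B^0\|\ge c$ along a sequence $\lambda\to\infty$. By (9.1),

$$|\nu_1|\le\Pr\{|(B_\lambda-B)^t\xi|\le C/\lambda\}\to0.$$

Complete $\nu_0$ to a measure $\nu'\le P$ of mass $\gamma$, using mass from the ball in (C). Then $S(B_\lambda,\nu')\preceq S+C|\nu_1|I$, so

$$D_\gamma(P)\le\det S+o(1)\le D_{\gamma-\varepsilon}(B;P)+o(1).$$

This contradicts strictness. □

**Proof of Theorems 1 and 2.** By (1.1), each $P_G$ with $\#G=n-m$ satisfies (C) with $\gamma=h$ and $\varepsilon=m$. Proposition 1(a) gives finiteness and the inequality "$\le$" in (3.1). Conversely, take $B\in\mathcal R(P_G)$ and a direction $v\in\mathcal V$ at which the operator norm of $B^0-B_*^0$ is attained. Proposition 1(b) provides datasets with $m$ equal new points for which

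$$\liminf_{\lambda\to\infty}\|B_\lambda^0-B_*^0\|_*\ge\|B^0-B_*^0\|_*.$$

For Theorem 2, apply the same argument to $P=(1-\varepsilon)K$. This measure satisfies (C), and $D_a(B;P)=(1-\varepsilon)^qD_{a/(1-\varepsilon)}(B;K)$. □

**Proof of Corollary 1.** Both $M$ and $S$ are nonsingular because $h>k$. Choose $G\supset\hat H$ of size $n-m$, so that $D_h(P_G)=\det S$. Take $v\in\mathcal V$ with $v^tM^{-1}v=1$ and $b\in\mathbb R^q$ with $1+b^tS^{-1}b<(1-m/h)^{-q}$. Put $B=\hat B+M^{-1}vb^t$.

By the normal equations, $S(B,P_{\hat H})=S+bb^t$. The measure $(1-m/h)P_{\hat H}$ has mass $h-m$, whence

$$D_{h-m}(B;P_G)\le(1-m/h)^q\det(S+bb^t)<\det S.$$

Proposition 1(b) gives $(B_\lambda-\hat B)^tv\to b$. The result follows because $\|M^{1/2}US^{-1/2}\|\ge|S^{-1/2}U^tv|$ for every $U$. □

**Proof of Lemma 3.** The centred case is the known evaluation of the MCD criterion (Butler, Davies and Jhun 1993). Let $y\sim\Phi$. If $\det\Gamma=1$, the ellipsoid $\{y^t\Gamma^{-1}y\le t\}$ has the same volume as the ball $\{|y|^2\le t\}$, and hence no larger probability. For standard normal residuals (2.1) is thus smallest at $\Gamma=I$, where it equals $q\psi(\beta)$. Equivariance gives the claim for $\mu=0$.

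For general $\mu$, fix $\Gamma$ and let $X_s=|\Gamma^{-1/2}(\Omega^{1/2}y+\sqrt s\,\mu)|^2$. After a rotation, $X_s=\sum_j\lambda_j(y_j+\sqrt s\,c_j)^2$ with $\lambda_j>0$, so

$$Ee^{-uX_s}=Ee^{-uX_0}\exp\Big\{-\frac s2\sum_jc_j^2\Big(1-\frac1{1+2u\lambda_j}\Big)\Big\}.$$

Thus $X_s$ is distributed as $X_0+Y_s$, where $Y$ is an independent compound Poisson process with positive jumps. Put $\phi(s)=E(t-X_s)_+$. With $Y_{s'}$ independent of $X_s$,

$$\phi(s+s')-\phi(s)=E\{(t-X_s-Y_{s'})_+-(t-X_s)_+\}.$$

The integrand is nondecreasing in $X_s$, and $X_s$ increases stochastically with $s$. Hence the continuous function $\phi$ is convex.

For $\xi\sim N(0,1)$, Jensen's inequality gives $\phi(1)\le E\phi(\xi^2)$. The right side is the value of $E(t-d^2)_+$ for residuals $\Omega^{1/2}y+\xi\mu\sim N(0,\Omega+\mu\mu^t)$. Now apply Lemma 1 and the centred case. □

**Proof of Theorem 3.** The residuals $r(B)$ are normal with second moment matrix $I+B^tB$. Lemma 3 gives $D_\beta(B;K)\ge\psi(\beta)^q\det(I+B^tB)$, with equality when the intercept is absent or zero. In particular $D_{\beta_+}(K)=\psi(\beta_+)^q$. Parts (a) and (b) now follow from Proposition 1(a) and (c). For (c), note that

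$$1+\|B\|^2\le1+\|B\|_F^2\le\det(I+B^tB),$$

with equality for matrices of rank one. □

**Proof of Lemma 4.** Put $\delta=q^{-1/2}$ and $f(y)=y^t\Lambda y-\operatorname{tr}\Lambda-2\ell^ty$, and let $\varphi(s)=Ee^{isf}$ under $\Phi$. The eigenvalues of $\Lambda$ satisfy $\lambda_j\le L$ and $\sum\lambda_j^2\ge q$. By concavity of the logarithm, for $q\ge12L^2$,

$$|\varphi(s)|\le\prod_j(1+4\lambda_j^2s^2)^{-1/4}\le(1+4L^2s^2)^{-q/(4L^2)}\le(1+qs^2/3)^{-3}.\tag{9.3}$$

Completing the square shows that for every polynomial $g$,

$$E\{g(y)e^{isf}\}=\varphi(s)\,Eg(c_s+\Omega_s^{1/2}y),\qquad\Omega_s=(I-2is\Lambda)^{-1},\quad c_s=-2is\,\Omega_s\ell.\tag{9.4}$$

Here $\|\Omega_s^{1/2}\|\le1$, $|c_s|\le2L|s|$ and $\|\Omega_s-I\|\le2L|s|$.

A polynomial of degree at most two has the form $g=y^tHy-\operatorname{tr}H+b^ty+b_0$ with $H$ symmetric. Its norm in $L^2(\Phi)$ is given by $\|g\|_2^2=2\|H\|_F^2+|b|^2+b_0^2$. The substitution in (9.4) replaces $H$, $b$ and $b_0$ by

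$$\Omega_s^{1/2}H\Omega_s^{1/2},\qquad\Omega_s^{1/2}(b+2Hc_s),\qquad g(c_s)+\operatorname{tr}H\Omega_s.$$

Since $|\operatorname{tr}H(\Omega_s-I)|\le2L\sqrt q\,|s|\,\|H\|_F$, it multiplies the norm by at most $C(1+qs^2)$.

Let $g_1,g_2$ have degree at most two. By Cauchy–Schwarz, (9.3) and Fourier inversion, the signed measure $E\{g_1g_2;\ f\in\cdot\,\}$ has a density $\rho_{g_1g_2}$, jointly continuous in $(\theta,\tau)$, with

$$|\rho_{g_1g_2}(\tau)|\le C\|g_1\|_2\|g_2\|_2\int\frac{(1+qs^2)^2}{(1+qs^2/3)^3}\,ds\le C\delta\|g_1\|_2\|g_2\|_2.\tag{9.5}$$

We also need a lower bound for the density $\rho_1$ of $f$. Marginals of log-concave functions are log-concave (Prékopa 1973) and $f$ is convex, so $G(\tau)=\Phi(f\le\tau)$ is log-concave. As $Ef=0$ and $Ef^2\le Cq$, we have $G(-C\sqrt q)<\beta_*$ and $G(C\sqrt q)>1-\beta_*/2$. Comparing $(\log G)'(\tau)$ with the slope of the chord from $\tau$ to $C\sqrt q$ gives

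$$\rho_1(\tau)\ge c\delta\qquad\text{whenever }\beta_*\le G(\tau)\le1-\beta_*.\tag{9.6}$$

Join $(\theta,\beta)$ to $(\theta',\beta')$ by a segment with parameter $u\in[0,1]$, and denote derivatives in $u$ by dots. Then $\|\dot f\|_2\le2|\theta-\theta'|$. The function $E\{g;\ f_u\le\tau\}$ has continuous partial derivatives $\rho_g$ in $\tau$ and $-\rho_{g\dot f}$ in $u$. This follows by smoothing the indicator and passing to the limit with (9.5).

By (9.6) and the implicit function theorem, the threshold $\tau_u$ is continuously differentiable, and $\dot\beta=\rho_1\dot\tau-\rho_{\dot f}$. Hence $|\dot\tau|\le C(|\dot\beta|/\delta+\|\dot f\|_2)$ and

$$\Big|\frac d{du}E\{g;\ f_u\le\tau_u\}\Big|=|\rho_g\dot\tau-\rho_{g\dot f}|\le C\|g\|_2\big(|\beta-\beta'|+\delta|\theta-\theta'|\big).$$

Take $g=b^ty$ and $g=y^tHy-\operatorname{tr}H$. By duality, the bound (6.2) holds for $\beta\mu$ and $\beta(V+\mu\mu^t-I)$. By Cauchy–Schwarz, their Euclidean and Frobenius norms are at most $\sqrt2$. This proves (6.2).

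When $\ell=0$ we have $\mu=0$ by symmetry, so (6.2) gives the first part of (6.1). For the second part take $g=(b^ty)^2-1$ with $|b|=1$. Then $Eg=0$, and (9.4) gives $|E\{ge^{isf}\}|\le C|s|(1+|s|)|\varphi(s)|$. Fourier inversion yields

$$|E\{g;\ f\le\tau\}|\le C\int(1+|s|)|\varphi(s)|\,ds\le C\delta.$$

Together with $|\mu|\le C\delta$, this completes the proof. □

**Proof of Theorem 4.** Constants depend only on $\gamma$ and $\varepsilon_0$, and $C_0$ is chosen large compared with them. Note that $q\ge qw\ge C_0$. Put

$$P=(1-\varepsilon)\Phi,\qquad\delta=q^{-1/2},\qquad D_+=\{\psi(\beta_+)/\beta_+\}^q\le1.$$

Means and covariances of measures refer to the normalized measures.

*Step 1: stationary measures.* Consider $\nu=\nu_0+\nu_1$ of mass $\gamma$, with mean $T$ and covariance $A$. Call it *stationary* if

- $|\nu_1|=\gamma\omega$ with $0\le\omega\le w$,
- $\nu_0$ is the restriction of $P$ to an ellipsoid $\{(y-T)^tA^{-1}(y-T)\le\tau\}$, and
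- $\det A\le D_+$.

For fixed $\nu$, the location minimizing $\det S$ is the mean. Lemmas 1–3 therefore show that every MCD solution in the neighbourhood is stationary.

Let $\mu,V$ be the mean and covariance of $\nu_0$, and $z,W$ those of $\nu_1$ (arbitrary if $\omega=0$). Then

$$T=(1-\omega)\mu+\omega z,\qquad A=A_0+\omega W,\qquad A_0=(1-\omega)\{V+\omega(z-\mu)(z-\mu)^t\}.$$

Write $N(u)=(u-\mu)^tV^{-1}(u-\mu)$ and $\eta=\omega\operatorname{tr}(A_0^{-1}W)$. It follows that

$$\det A\ge(1-\omega)^q\det V\,\{1+\omega N(z)\}(1+\eta).\tag{9.7}$$

The ellipsoid has probability $\beta=(1-\omega)\beta_+$, which lies in $[\gamma-\varepsilon_0,\ \gamma/(1-\varepsilon_0)]$. Hence $|\mu|\le C$. All one-dimensional projections of the normalized $\nu_0$ have density at most $C$, so $V\succeq cI$ and $A\succeq cI$. Also $A\succeq(1-\omega)(T-\mu)(T-\mu)^t$, which gives $|A^{-1}T|\le C$. Finally, $\det A\le1$ gives $\operatorname{tr}A^{-1}\ge q$.

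Thus $\theta=(A^{-1},A^{-1}T)$ lies in $\Theta$ for a fixed $L$, and Lemma 4 gives

$$|\mu|\le C\delta\min(1,|T|),\qquad\|V-I\|\le C\delta.\tag{9.8}$$

By Lemma 3, $\det V\ge\{\psi(\beta)/\beta\}^q$. Inserting this in (9.7), we obtain

$$\omega N(z)\le R_\omega-1,\qquad R_\omega:=\{\psi(\beta_+)/\psi(\beta)\}^q\le R.\tag{9.9}$$

Since $T-\mu=\omega(z-\mu)$, (9.8) and (9.9) imply

$$|T|=\omega|z|\{1+O(\delta)\},\qquad|T|^2\le(1+C\delta)\,\omega(R-1).\tag{9.10}$$

*Step 2: the critical point mass.* Let $F(z)$ be the least covariance determinant of $\nu_0+\varepsilon\Delta_z$ over all $\nu_0\le P$ of mass $\gamma-\varepsilon$. The pairs $(\mu,V)$ of such measures form a compact set, by weak* compactness of their densities in $L^\infty(P)$, and they satisfy $V\succeq cI$. So the minimum is attained, and $F$ is continuous, rotation invariant and tends to infinity with $|z|$.

Taking for $\nu_0$ the restriction of $P$ to a centred ball gives

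$$F(z)\le(D_+/R)(1+w|z|^2/\sigma^2),\qquad\sigma^2=\psi(\beta_-)/\beta_-=1+O(\delta).$$

Let $\zeta$ be the largest value of $|z|$ with $F(z)\le D_+$. By (5.3), $R\ge e^{qw}$, so

$$\zeta^2\ge\sigma^2(R-1)/w\ge C_0q/4.\tag{9.11}$$

Take $|z^*|=\zeta$, and let $\nu^*=\nu_0^*+\varepsilon\Delta_{z^*}$ attain $F(z^*)=D_+$. We claim that $\nu^*$ is an MCD solution at $P+\varepsilon\Delta_{z^*}$.

If not, a solution $\nu$ has $\det A<D_+$. Lemma 3 excludes $\omega=0$, and $F(z^*)=D_+$ excludes $\omega=w$. The atom is then partly discarded, so its squared distance is at least $\tau$. Also $\tau\ge q$, because the squared distances have mean $q$ under $\nu$. Consequently

$$q\le(z^*-T)^tA^{-1}(z^*-T)=\frac{(1-\omega)N(z^*)}{1+\omega N(z^*)}<\frac1\omega.$$

This is the familiar masking of a concentrated cluster (see Rocke and Woodruff 1996). By (5.2), $\log R_\omega\le Cq\omega$, and since $q\omega<1$ we get $R_\omega-1\le Cq\omega$. Now (9.8) and (9.9) give $\zeta^2\le Cq$, contradicting (9.11).

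So $\nu^*$ is a solution, and in particular it is stationary. We mark its characteristics with stars. From (9.10), (9.11) and $R-1\ge qw$,

$$|T^*|=w\zeta\{1+O(\delta)\}=\sqrt{w(R-1)}\,\{1+O(\delta)\}\ge C_0\delta/2.\tag{9.12}$$

*Step 3: an exchange inequality.* Let $\nu$ be any stationary measure with $|T|\ge|T^*|$. We shall show that it is a rotation of $\nu^*$.

By (9.10) and (9.12), $\omega=w\{1+O(\delta)\}$ and $|z|=\zeta\{1+O(\delta)\}$. After rotating $\nu^*$ we may therefore write

$$\omega=(1-\kappa)w,\qquad z=(1-\xi)z^*,\qquad0\le\kappa\le C\delta,\quad|\xi|\le C\delta.$$

The measure $\frac{1-w}{1-\omega}\nu_0+\varepsilon\Delta_{z^*}$ competes in the definition of $F(z^*)$. Its covariance determinant is $(1-w)^q\det V\{1+wN(z^*)\}$, and this is at least $D_+\ge\det A$. By (9.7),

$$\frac{1+wN(z^*)}{1+wN(z)}\ge(1+w\kappa)^q(1-\kappa)(1+\eta)\ge1+\tfrac12qw\kappa+\eta,$$

where we used $\kappa\le1/4$ and $qw\ge4$. On the other hand, (9.8) gives $N(z)=\zeta^2\{1+O(\delta)\}$ and

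$$N(z^*)-N(z)=\xi\,z^{*t}V^{-1}\{(2-\xi)z^*-2\mu\}=2\xi\zeta^2\{1+O(\delta)\}.$$

We conclude that

$$\xi\ge0,\qquad\eta\le3\xi,\qquad w\kappa\le6\xi/q,\qquad\kappa\le\xi.\tag{9.13}$$

*Step 4: the clean part moves little.* Put $\chi=|\mu-\mu^*|+\|V-V^*\|_F$. Let $M$ and $M_0$ be the second moment matrices of $(1,y)$ under the normalized $\nu$ and $\nu_0$. With $u=\sqrt\omega\,(1,z)$,

$$M=(1-\omega)M_0+uu^t+\operatorname{diag}(0,\omega W).$$

By (9.8), $\frac12I\preceq M_0\preceq2I$. The lower blocks of $M^{-1}$ are $-A^{-1}T$ and $A^{-1}$, so $|\theta-\theta^*|\le2\|M^{-1}-M^{*-1}\|_F$. We pass from $M$ to $M^*$ in three moves and bound the Frobenius change of the inverse in each. All intermediate matrices are at least $cI$.

First, remove $Y=\operatorname{diag}(0,\omega W)$, leaving $X=M-Y$. Since $0\preceq X^{-1}-M^{-1}\preceq X^{-1}YX^{-1}$, the change is at most $C\operatorname{tr}(X^{-1}Y)=C\eta$.

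Second, replace $(1-\omega)M_0$ by $X^*=(1-w)M_0^*$. The change is at most $C(w\kappa\sqrt q+\chi)$.

Third, replace $u$ by $u^*$. We have $|u-u^*|\le(\kappa+\xi)|u^*|$ and

$$(X^*+uu^t)^{-1}=X^{*-1/2}\Big(I-\frac{gg^t}{1+|g|^2}\Big)X^{*-1/2},\qquad g=X^{*-1/2}u.$$

The derivative of $g\mapsto gg^t/(1+|g|^2)$ has norm at most $4/|g|$, and $cI\preceq X^*\preceq CI$. As $\kappa+\xi$ is small, the change is at most $C(\kappa+\xi)$.

By (9.13), these bounds add up to $|\theta-\theta^*|\le C(\xi+\chi)$. Also $|\beta-\beta^*|\le w\kappa\le6\xi/q$. Inequality (6.2) now gives $\chi\le C\delta(\xi+\chi)$, and hence

$$\chi\le C\delta\xi.\tag{9.14}$$

*Step 5: conclusion.* Put $\xi'=1-(1-\kappa)(1-\xi)$, so that $\xi\le\xi'\le2\xi$ and $\omega z=(1-\xi')wz^*$. By (9.8), (9.13) and (9.14),

$$|T-(1-\xi')T^*|=|(1-\omega)\mu-(1-\xi')(1-w)\mu^*|\le C\delta\xi.$$

Therefore $|T|\le|T^*|-\xi(|T^*|-C\delta)$. For large $C_0$ the last bracket is positive by (9.12), so $|T|\ge|T^*|$ forces $\xi=0$. Then $\kappa=\eta=\chi=0$, which means that $\nu_1=\varepsilon\Delta_{z^*}$ and $\nu=\nu^*$.

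Thus $b_{MCD}(\varepsilon)=|T^*|$, and this value is attained exactly at the point masses with $|z|=\zeta$. Part (c) is (9.12).

Apply Steps 3–5 to the images of $\nu^*$ under the orthogonal maps that fix $z^*$. This shows that $\nu^*$ is invariant under these maps. Taking $z^*$ on the positive first axis, its ellipsoid therefore solves (6.3) with $b=|T^*|$.

Conversely, take any solution of (6.3). Restrict $P$ to $E$ and add mass $\varepsilon$ at the point $\mu_1+(b-\mu_1)/w$ of the first axis. The resulting measure is stationary with $|T|=b$. Hence $b\le|T^*|$, with equality only for $\nu^*$. This proves (a) and (b). □
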